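# Sharp Spectral Bounds for Forward–Backward Representations under Action Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward (FB) representations compress the successor representations of many policies into $d$ dimensions. Azad et al. (2026) bounded their optimality gap in terms of the spectrum of the dynamics when each action is repeated $k$ times. That bound assumes diagonalizability, carries a dimension factor and eigenvector condition numbers, and never falls below the error of predicting zero. We prove a bound that holds in every finite MDP. Its spectral term involves only eigenvalues and an absolute constant, and its realization error can be made zero for all rewards at once. As a consequence, relative error $\varepsilon$, beyond the cost of repetition itself, is attainable whenever

$$
d\ \ge\ 17\sum_i \frac{1}{1+\varepsilon H_k(1-\gamma\lambda_i)},\qquad H_k=\frac{1-\gamma^k}{1-\gamma},
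$$

where the $\lambda_i$ are the eigenvalues of the per-action transition matrices. This dimension is optimal up to an absolute constant: we match it with two-action MDPs in which one action has any prescribed spectrum in $[0,1]$. For diagonalizable dynamics we prove a second sharp bound, in which the number of states and the conditioning enter only through a logarithm. We also give an extension to continuous state spaces.

## 1 Introduction

The successor representation (SR) records the discounted future occupancies of a policy and turns policy evaluation into a linear map of the reward (Dayan, 1993). FB representations approximate the SRs of a whole family of policies by rank-$d$ products with one shared factor (Touati and Ollivier, 2021). Their usefulness depends on how large $d$ must be.

Azad et al. (2026) observed that action repetition improves FB learning, and explained this by the suppression of fast spectral modes. Their guarantee, however, goes through a low-rank approximation of the SR of the repeated process. That matrix has a bounded inverse for every $k$, so the approximation error stays large. Their bound therefore cannot say which pairs $(k,d)$ are enough for a given accuracy.

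We answer this question by using the fact that repetition also filters the reward. The matrix that needs a low-rank approximation is the one that accumulates reward while an action is held, and it does not depend on the policy. The difficulty is that this matrix may be far from normal and must be approximated in the supremum norm. For general matrices, eigenvalues give no control over such an approximation.

For Markov chains we show that they do. Every finite chain has $d$ *landmarks* whose discounted hitting time, from the worst starting point, is bounded by the eigenvalues alone. Encoding a reward by its values at these landmarks gives our upper bound, and a matching lower bound shows that the resulting dimension is optimal up to a constant factor. The two bounds also identify the rate at which repetition helps. The worst-case relative error decays like $1/k$ until $k$ reaches the horizon, even though the individual modes decay exponentially.

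## 2 Related Works

Touati and Ollivier (2021) bound the optimality gap of an FB representation by its SR error. Azad et al. (2026), the closest work to ours, combine that bound with action repetition. Zheng et al. (2026) show that exact FB representations require full dimension. Ollivier (2025) identifies optimal features for strongly regularized control under reward priors, and Tang et al. (2026) do so for the advantages of a fixed policy in a weighted $L^2$ norm. Our guarantees concern optimal values, uniformly over states and bounded rewards. To pass from reward features to an FB representation, we use the successor-feature construction of Barreto et al. (2017) and Borsa et al. (2019).

Dubail et al. (2025) show that the SR is not approximately low-rank, while a time-shifted SR can be. Their bounds concern a given policy and depend on singular values and singular vectors. Theorem 4.3(b) and Proposition 5.1 share their idea of discarding an initial transient. Theorem 4.3(a) uses neither mixing nor information about eigenvectors.

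Fornace and Lindsey (2025) compress reversible chains onto selected states, with spectral- and nuclear-norm guarantees. Avena and Gaudillière (2018) select states of a general chain as roots of a random spanning forest. They compute the mean hitting time of the roots, and their preprint also estimates its maximum over starting points. Our Lemma A.1 is a computation for this root distribution. It is the nonsymmetric form of a known identity for determinantal sampling (Dereziński et al., 2020; see also Guruswami and Sinop, 2012), and we claim no novelty for it. Used alone, it would lose a factor of order $d$. Lemma A.2 removes this factor without incurring a logarithm, by sampling and then repairing in the spirit of Chazelle and Friedman (1990).

The value lost by repeating actions is studied by Metelli et al. (2020) and Kalyanakrishnan et al. (2021). As in Azad et al. (2026), it appears here as a separate additive term.

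## 3 Background

Consider a finite reward-free Markov decision process (MDP) $(\mathcal S,\mathcal A,P,\gamma)$ with $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $N=|\mathcal X|$. Let $P_a$ be the transition matrix of action $a$, and let $\mathbf P=\operatorname{diag}(P_a)_{a\in\mathcal A}$ be the chain on $\mathcal X$ that holds its action forever. We write

$$
\Delta=I-\gamma\mathbf P,\qquad G=\Delta^{-1}.
$$

Throughout, $\|\cdot\|$ is the supremum norm or its induced matrix norm, the largest absolute row sum. The spectral norm is $\|\cdot\|_2$. For a real matrix $A$, let

$$
\alpha_d(A)=\min\{\|A-A_0\| : A_0\text{ real},\ \operatorname{rank}A_0\le d\}.
$$

### 3.1 Forward-Backward Representations with Action Repetition

The $k$-repeat MDP has transition matrices $P_a^k$ and discount $\beta=\gamma^k$. A reward $r\in\mathbb R^{\mathcal X}$ becomes $\tilde r=R_kr$, where

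$$
R_k=\sum_{t<k}\gamma^t\mathbf P^t=(I-\beta\mathbf P^k)\,G. \tag{1}
$$

The matrix $R_k$ is invertible. Its norm is $H_k=(1-\gamma^k)/(1-\gamma)$, which is within a factor $2$ of $\min\{k,1/(1-\gamma)\}$.

Tildes mark objects of the $k$-repeat MDP. Thus $\widetilde P^\pi$ is the state-action transition matrix of a policy $\pi$, and $\widetilde M^\pi=(I-\beta\widetilde P^\pi)^{-1}$ is its SR. The cost of repetition is $\epsilon_{\rm repeat}(k)=\|Q^\star-\widetilde Q^\star\|$.

An *FB representation of dimension $d$* consists of $B\in\mathbb R^{N\times d}$ and, for each $z\in\mathbb R^d$, a matrix $F_z\in\mathbb R^{N\times d}$ and a policy $\pi_z$ that is greedy for $F_zz$. Its model of the SR is $\hat M^z=F_zB^\top$. Given $r$, it outputs

$$
z=B^\top\tilde r,\qquad \hat Q=F_zz.
$$

By *relative error* we mean a value error divided by $\|r\|/(1-\gamma)$.

### 3.2 The Existing Spectral Bound

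Write $\varrho_{d+1}(\cdot)$ for the $(d+1)$-th largest eigenvalue modulus. Assuming that $\widetilde P^{\pi_z}$ is diagonalizable, Azad et al. (2026, Section 4.2) prove

$$
\begin{aligned}
\|\hat Q-Q^\star\|
&\le \epsilon_{\rm repeat}(k)+\frac{2\sqrt N\,\|r\|}{1-\gamma}\,\|\hat M^z-\widetilde M^{\pi_z}\|_2\\
&\le \epsilon_{\rm repeat}(k)+\frac{2\sqrt N\,\|r\|}{1-\gamma}\left(\tilde\epsilon_{\rm real}+\frac{C_{\rm SF}}{1-\gamma^k\varrho_{d+1}(\widetilde P^{\pi_z})}\right).
\end{aligned}\tag{2}
$$

Here $\tilde\epsilon_{\rm real}$ is the excess of the SR error over the best rank-$d$ error, and $C_{\rm SF}\ge1$ is an eigenvector condition number. If each $P_a$ is also diagonalizable, they show $\varrho_{d+1}(\widetilde P^{\pi_z})\le C_{\rm rep}\,\varrho_{d+1}(\mathbf P)^k$, where $C_{\rm rep}$ is $(2N-1)\sqrt{|\mathcal A|}$ times two condition numbers.

Better values of $C_{\rm SF}$ and $C_{\rm rep}$ cannot make (2) informative. If $d<N$, choose $f$ with $\|f\|=1$ and $B^\top f=0$. Then

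$$
\sqrt N\,\|\hat M^z-\widetilde M^{\pi_z}\|_2\ \ge\ \|\widetilde M^{\pi_z}f\|\ \ge\ \frac1{1+\beta}\ \ge\ \frac12 .
$$

So even the first bound in (2) is at least $\|r\|/(1-\gamma)$, an accuracy that $\hat Q=0$ already achieves.

## 4 Sharp Bounds under Temporal Abstraction

We first identify the matrix that has to be compressed, then bound its approximation error by eigenvalues, and finally show that the bounds are sharp. Proofs are in Appendix A.

### 4.1 The Reward Filter Is the Low-Rank Target

**Definition 4.1 (Filtered Realization Error).** For an FB representation of dimension $d$, set

$$
\mathcal E_z=\big(I+\beta\widetilde P^{\pi_z}\hat M^z-\hat M^z\big)R_k,\qquad \eta(z)=\|\mathcal E_z\|-\alpha_d(R_k).
$$

The matrix $\mathcal E_z$ is the Bellman residual of the SR model, applied to accumulated rewards. It differs from $R_k$ by a matrix of rank at most $d$, so $\eta(z)\ge0$. Like $\tilde\epsilon_{\rm real}$, the quantity $\eta$ is the excess over the best error that rank $d$ permits.

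**Lemma 4.2 (Reduction to the Reward Filter).** *For any FB representation, let $\delta(z)=(\eta(z)+\alpha_d(R_k))/(1-\gamma^k)$.*

1. *We have $\|(\hat M^z-\widetilde M^{\pi_z})R_k\|\le\delta(z)$. For every reward $r$, with $z=B^\top\tilde r$,*
$$\|\hat Q-\widetilde Q^\star\|\le\delta(z)\|r\|,\qquad \|\widetilde V^\star-\widetilde V^{\pi_z}\|\le2\delta(z)\|r\|.$$
2. *We have $\delta(z)\le\frac{2\sqrt N}{1-\gamma}\|\hat M^z-\widetilde M^{\pi_z}\|_2$.*
3. *For any $C,D\in\mathbb R^{N\times d}$, some FB representation has $B^\top\tilde r=D^\top r$ for all $r$ and $\mathcal E_z=R_k-CD^\top$ for all $z$. In particular, some FB representation has $\eta\equiv0$.*

By part 2, the guarantee of part 1 is at least as strong as (2) for every representation. By part 3, sharing one backward map among all policies costs nothing in this norm. It remains to bound $\alpha_d(R_k)$.

### 4.2 Eigenvalues Control the Optimality Gap

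Let $\lambda_1,\dots,\lambda_N\in\mathbb C$ be the eigenvalues of $\mathbf P$, with algebraic multiplicity. Order them so that the *relaxation times* $\theta_i=1/|1-\gamma\lambda_i|$ are nonincreasing. For $\tau>0$, define the *spectral dimension*

$$
\mathcal N(\tau)=\sum_{i=1}^N\frac1{1+\tau(1-\gamma\lambda_i)}=\operatorname{tr}K_\tau,\qquad
K_\tau=(I+\tau\Delta)^{-1}=\frac1{1+\tau}\sum_{t\ge0}\Big(\frac{\tau\gamma}{1+\tau}\Big)^t\mathbf P^t. \tag{3}
$$

The series shows that $\mathcal N(\tau)$ is real and positive, and that $\|K_\tau\|\le1$. Since $\operatorname{Re}(1-\gamma\lambda_i)>0$,

$$
\Big|\frac1{1+\tau(1-\gamma\lambda_i)}\Big|\le\min\Big\{1,\frac{\theta_i}\tau\Big\}. \tag{4}
$$

Thus $\mathcal N(\tau)$ is a soft count of the modes that persist for time $\tau$. Put

$$
\Theta_d=\inf_{\tau:\ \mathcal N(\tau)<d+1}\ \frac{\tau\,\mathcal N(\tau)}{d+1-\mathcal N(\tau)} .
$$

**Theorem 4.3 (Spectral Optimality Gap for $k$-repeat FB Representations).** *Consider any finite MDP, any $k\ge1$ and any $1\le d<N$.*

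**(a)** *Every FB representation of dimension $d$ satisfies, for every reward $r$,*

$$
\|\hat Q-Q^\star\|\ \le\ \epsilon_{\rm repeat}(k)+\frac{\|r\|}{1-\gamma^k}\,\big(\eta(z)+16\,\Theta_d\big), \tag{5}
$$

*and*

$$
\Theta_d\ \le\ \min_{0\le j\le d}\ \frac{1}{(\sqrt{d+1}-\sqrt j)^2}\sum_{i>j}\frac1{|1-\gamma\lambda_i|}. \tag{6}
$$

**(b)** *Suppose each $P_a$ is diagonalizable with eigenvector matrix $\Psi_a$, and let $\chi=\sqrt{|\mathcal S|}\,\max_a\|\Psi_a\|_2\|\Psi_a^{-1}\|_2$. Then $16\,\Theta_d$ in (5) may be replaced by*

$$
8\,\theta_{d+1}\lceil\log_2(2\chi)\rceil\ \le\ \frac{8\lceil\log_2(2\chi)\rceil}{1-\gamma\varrho_{d+1}(\mathbf P)} .
$$

**(c)** *Some FB representation of dimension $d$ has $\eta(z)=0$ for all $z$.*

*With $\widetilde Q^\star$ in place of $Q^\star$, the bounds hold without the term $\epsilon_{\rm repeat}(k)$.*

Compared with (2), part (a) removes both diagonalizability assumptions, the factor $\sqrt N$ and all condition numbers. The horizon factor $1/(1-\gamma)$ becomes $1/(1-\gamma^k)$, which is smaller by the factor $H_k$. Part (b) uses the same single eigenvalue as Azad et al. (2026). Since $\chi\le C_{\rm rep}$, it pays only the logarithm of their constant.

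**Corollary 4.4 (Sufficient Dimension).** *In any finite MDP, if $d\ge17\,\mathcal N(\varepsilon H_k)$, then a single FB representation of dimension $d$ satisfies*

$$
\|\hat Q-\widetilde Q^\star\|\le\frac{\varepsilon\|r\|}{1-\gamma},\qquad
\|\widetilde V^\star-\widetilde V^{\pi_z}\|\le\frac{2\varepsilon\|r\|}{1-\gamma}\qquad\text{for all rewards } r.
$$

The main ingredient of part (a) is the following result on Markov chains. Let $T_L$ be the first time $t\ge0$ at which the chain $\mathbf P$ is in $L$.

**Theorem 4.5 (Landmarks from Eigenvalues).** *For every $d\ge0$ there is $L\subseteq\mathcal X$ with $|L|\le d$ and*

$$
\max_{x\in\mathcal X}\ \mathbb E_x\Big[\sum_{t<T_L}\gamma^t\Big]\le8\,\Theta_d .
$$

*Consequently $\alpha_d(G)\le8\,\Theta_d$.*

The proof uses only that $\mathbf P$ is stochastic. The chain may be reducible, periodic, nonreversible or defective.

### 4.3 Matching Lower Bounds

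The hard MDPs have two actions. The action *go* carries a prescribed spectrum. The action *reset* draws a fresh state from a fixed distribution, so its eigenvalues are $1,0,\dots,0$.

Call an MDP *$(d,h)$-hard* if, for every $k\ge1$ and every FB representation of dimension $d$, some reward with $\|r\|=1$ has

$$
\min\big\{\|\hat Q-\widetilde Q^\star\|,\ \|\hat Q-Q^\star\|\big\}\ >\ \frac{\min\{h,H_k\}}{10\,(1-\gamma^k)}, \tag{7}
$$

and for one of $\pm r$ the loss $\|\widetilde V^\star-\widetilde V^{\pi_z}\|$ exceeds half of the right-hand side.

**Theorem 4.6 (Sharpness).** *Fix $\gamma\in(0,1)$.*

**(a)** *Let $\xi_1,\dots,\xi_n\in[0,1]$ be arbitrary. Prescribe the eigenvalues $1,\xi_1,\dots,\xi_n$ for go and $1,0,\dots,0$ for reset, and let $\mathcal N$ be the resulting spectral dimension. If $d\ge1$ and $\mathcal N(h)\ge8d$, some MDP with these eigenvalues is $(d,h)$-hard.*

*In particular, if $\varepsilon\le1/10$ and $1\le d\le\mathcal N(\varepsilon H_k)/80$, then in some MDP with these eigenvalues no FB representation of dimension $d$ has relative error at most $\varepsilon$ for all rewards.*

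**(b)** *Let $\lambda\in[1/2,1)$, and let $d\ge2$ and $\ell\ge\log_2d$ be integers. Some MDP with diagonalizable actions has $\theta_{d+1}=1/(1-\gamma\lambda)$ and $\lceil\log_2(2\chi)\rceil\le13\ell$, and is $(d,\ell\,\theta_{d+1}/2)$-hard.*

For each spectrum in part (a), the dimension needed in the worst case is therefore between $\mathcal N(\varepsilon H_k)/80$ and $\lceil17\,\mathcal N(\varepsilon H_k)\rceil$, provided the former is at least $1$. This holds for all $k$, all $\gamma$ and all $\varepsilon\le1/10$.

Part (b) shows that Theorem 4.3(b), including its logarithm, is attained up to a constant factor once $H_k\ge\ell\,\theta_{d+1}/2$. Finally, for $H_k\ge h$ the relative error in (7) exceeds $h/(10k)$, which rules out exponential decay in $k$.

## 5 The Bounds in Concrete Settings

**Deterministic dynamics.** An action that moves along a corridor of three or more cells and stops at the wall is not diagonalizable. It is excluded by the assumptions of Azad et al. (2026), but Corollary 4.4 applies.

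Suppose $\mathbf P$ is deterministic with $c$ cycles, counting fixed points. For $t\ge1$, a cycle of length $\ell$ contributes $\ell$ to $\operatorname{tr}\mathbf P^t$ when $\ell$ divides $t$. Since $\ell\sum_{i\ge1}x^{i\ell}\le\sum_{t\ge1}x^t$ for $x\in[0,1)$, equation (3) gives $\mathcal N(\tau)\le c+N/\tau$. Any dimension $d\ge17\big(c+N/(\varepsilon H_k)\big)$ then suffices, although nothing mixes.

**Symmetric dynamics.** Here one can take $\chi=\sqrt{|\mathcal S|}$. By Theorem 4.3(b), dimension $d$ achieves relative error $\varepsilon$ as soon as

$$
H_k\ \ge\ \frac{8\lceil\log_2(2\sqrt{|\mathcal S|})\rceil}{\varepsilon\,(1-\gamma\varrho_{d+1}(\mathbf P))}.
$$

**Continuous state spaces.** Let $\mathcal S$ be a standard Borel space and $\mathcal A$ be finite. Rewards and the columns of $F_z$ are now bounded measurable functions, and the columns of $B$ are finite signed measures.

**Proposition 5.1 (Continuous State Spaces).** *Suppose there are $m\ge1$ and finite measures $\mu_a$ with $P_a^m(s,\cdot)\le\mu_a$ for all $s,a$. Put $\omega=\sum_a\mu_a(\mathcal S)$ and $n=\lceil\log_2(2\sqrt\omega)\rceil$. For every $k$ and every $d\ge4n\omega$, some FB representation of dimension $d$ satisfies, for all rewards,*

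$$
\|\hat Q-Q^\star\|\le\epsilon_{\rm repeat}(k)+\frac{4m(n+1)}{1-\gamma^k}\,\|r\| .
$$

For example, let each action translate the $p$-dimensional unit torus and add Gaussian noise with covariance $\sigma^2I$. One can then take $\omega=|\mathcal A|\big(1+(2\pi m\sigma^2)^{-1/2}\big)^p$. No smoothness of the reward is needed.

## 6 A Recipe for the Backward Map

The representation behind Corollary 4.4 has a simple description. Choose landmarks $L$ as in Theorem 4.5 and encode a reward by

$$
z=\big((Gr)(s,a)\big)_{(s,a)\in L}.
$$

Each coordinate is the return from holding action $a$ forever, starting at $s$. The forward map consists of the successor features of $(I-\beta\mathbf P^k)\Gamma$, where $\Gamma(x,y)$ is the discounted probability that $y$ is the first landmark reached from $x$. Neither the landmarks nor the encoding of $r$ depends on $k$, so one encoding serves all repeat factors.

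## 7 Conclusion

Under action repetition, the accuracy available to an FB representation is governed by the reward filter $R_k$. The eigenvalues of the per-action dynamics bound its low-rank approximation error in every finite MDP. An embedding dimension of order $\mathcal N(\varepsilon H_k)$ always suffices, and it is necessary in the worst case for the spectra of Theorem 4.6. This gives a quantitative form of the spectral alignment proposed by Azad et al. (2026).

## 8 Limitations and Future Work

First, we do not bound $\epsilon_{\rm repeat}(k)$, which can be large, including in our hard instances. Our sharpness claims concern the representation term.

Second, we prove that $\eta\equiv0$ is attainable, but not that temporal-difference training attains it. The usual FB loss does not contain the filter $R_k$, and whether adding it helps in practice remains to be tested.

Finally, the lower bounds are worst-case statements for spectra in $[0,1]$. A particular MDP may need fewer dimensions, and we do not know whether Corollary 4.4 is sharp for every complex spectrum. We have not optimized the constants or treated continuous actions.

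## References

- L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability* 31, 2018. Preprint version: Random spanning forests, Markov matrix spectra and well distributed points, arXiv:1310.1723.
- S. M. B. Azad, J. Hoffmann, I. Nematollahi, H. Zhu, A. Valada and J. Bödecker. Spectral alignment in forward–backward representations via temporal abstraction. arXiv:2603.20103, 2026.
- A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- D. Borsa et al. Universal successor features approximators. *ICLR*, 2019.
- B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.
- P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation* 5, 1993.
- M. Dereziński, R. Khanna and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
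- B. Dubail, S. Stojanovic and A. Proutiere. Shift before you learn: Enabling low-rank representations in reinforcement learning. arXiv:2509.05193, 2025.
- M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.
- V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- S. Kalyanakrishnan et al. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.
- A. M. Metelli, F. Mazzolini, L. Bisi, L. Sabbioni and M. Restelli. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.
- Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025.
- A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
- H. Tang et al. SUAF: Spectral universal advantage features for zero-shot policy improvement. arXiv:2611.27919, 2026.
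- A. Touati and Y. Ollivier. Learning one representation to optimize all rewards. *NeurIPS*, 2021.
- R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.
- C. Zheng, R. K. Jayanth and B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## A Proofs

### A.1 Reduction to the Reward Filter

*Proof of Lemma 4.2.* Note that $\delta(z)=\|\mathcal E_z\|/(1-\beta)$.

**Step 1: Value errors.** We use the standard Bellman residual argument (Williams and Baird, 1993). We have $\hat Q=\hat M^zR_kr$, and $\pi_z$ is greedy for $\hat Q$. In the $k$-repeat MDP, the Bellman optimality operator and the evaluation operator of $\pi_z$ therefore both send $\hat Q$ to

$$
\tilde r+\beta\widetilde P^{\pi_z}\hat Q=\hat Q+\mathcal E_zr .
$$

Both operators are $\beta$-contractions, so $\hat Q$ is within $\delta(z)\|r\|$ of their fixed points $\widetilde Q^\star$ and $\widetilde Q^{\pi_z}$. Hence $\max_a\hat Q(\cdot,a)$ is within the same distance of both $\widetilde V^\star$ and $\widetilde V^{\pi_z}$.

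**Step 2: SR errors.** We have

$$
\mathcal E_z=(I-\beta\widetilde P^{\pi_z})(\widetilde M^{\pi_z}-\hat M^z)R_k .
$$

Multiplying on the left by $\widetilde M^{\pi_z}$, which has norm $1/(1-\beta)$, completes part 1. The same identity gives $\|\mathcal E_z\|\le2\sqrt N\,\|\widetilde M^{\pi_z}-\hat M^z\|_2\,H_k$, which is part 2.

**Step 3: Realization.** Put $B^\top=D^\top R_k^{-1}$. For each $z$, let $\pi_z$ be greedy for the optimal action-value function of the $k$-repeat MDP with per-decision reward $Cz$. Put $F_z=\widetilde M^{\pi_z}C$. Then $F_zz$ is that optimal action-value function, so $\pi_z$ is greedy for $F_zz$. Moreover,

$$
\mathcal E_z=R_k-CB^\top R_k=R_k-CD^\top .
$$

Taking $CD^\top$ to be a best rank-$d$ approximation of $R_k$ gives $\eta\equiv0$. ∎

### A.2 Landmarks from Eigenvalues

Run the chain $\mathbf P$ and kill it with probability $1-\gamma$ at each transition. For $U\subseteq\mathcal X$, let $G_U$ be $(\Delta_{UU})^{-1}$, padded with zeros to an $N\times N$ matrix. Then $G_U(x,y)$ is the expected number of visits to $y$, starting from $x$, before the chain is killed or is first outside $U$. The expected total time is $u_U=G_U\mathbf 1$, and $\|G_U\|=\max_xu_U(x)$. We use three facts.

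**(F1)** If $U'\subseteq U$, then $0\le G_{U'}\le G_U$ entrywise.

**(F2)** By the strong Markov property, for $y\in U$,

$$
G_U(x,y)=\Pr\nolimits_x(\text{the chain reaches $y$ before it is killed or leaves }U)\;G_U(y,y).
$$

In particular, $\|G_U\|\le\operatorname{tr}G_U$.

**(F3)** Let $b\ge0$, $W=\{x:u_U(x)>b\}$ and $L\subseteq W$. Then $\|G_{U\setminus L}\|\le\|G_{W\setminus L}\|+b$.

To see (F3), run the chain until it is killed or is outside $W\setminus L$. This takes expected time at most $\|G_{W\setminus L}\|$. If the chain is then alive and in $U\setminus L$, it is at a point outside $W$. At such a point $u_{U\setminus L}\le u_U\le b$.

**Lemma A.1 (From Eigenvalues to the Trace).** *Suppose $\mathcal N(\tau)<d+1$, and put $q=\tau\mathcal N(\tau)/(d+1-\mathcal N(\tau))$. There is $L_0\subseteq\mathcal X$ with $|L_0|\le d$ and*

$$
\operatorname{tr}G_{\mathcal X\setminus L_0}\le q\,(d+1-|L_0|).
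$$

*Proof.* Give $U\subseteq\mathcal X$ the weight $w(U)=\tau^{|U|}\det\Delta_{UU}$, with $w(\emptyset)=1$. The weights are positive, because $\Delta_{UU}$ is real and its eigenvalues have positive real part. Their sum is $Z(\tau)=\det(I+\tau\Delta)$. Draw $U$ with probability $w(U)/Z(\tau)$, and let $L_0=\mathcal X\setminus U$. Then

$$
\mathbb E|L_0|=N-\frac{\tau Z'(\tau)}{Z(\tau)}=\mathcal N(\tau).
$$

Cramer's rule gives $w(U)\,G_U(y,y)=\tau\,w(U\setminus\{y\})$ for $y\in U$. Sum this over all pairs $(U,y)$. Each set $U'$ occurs on the right $N-|U'|$ times, so

$$
\mathbb E\operatorname{tr}G_U=\tau\,\mathbb E|L_0|=\tau\mathcal N(\tau).
$$

Hence $\Phi=\operatorname{tr}G_U+q|L_0|$ has mean $(\tau+q)\mathcal N(\tau)=q(d+1)$. If some outcome has $\Phi<q(d+1)$, then it has $|L_0|\le d$ and proves the lemma. Otherwise $\Phi=q(d+1)$ for every outcome, and $L_0=\emptyset$ works. ∎

**Lemma A.2 (From the Trace to the Worst Starting Point).** *For every $U\subseteq\mathcal X$ and every integer $m\ge0$, there is $L\subseteq U$ with $|L|\le m$ and*

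$$
\|G_{U\setminus L}\|\le\frac{8\operatorname{tr}G_U}{m+1}.
$$

*Proof.* We use induction on $m$, for all $U$ simultaneously. The case $m=0$ follows from (F2), and the case $U=\emptyset$ is trivial. Otherwise put

$$
m_1=\lceil m/2\rceil,\qquad m_2=\lfloor m/2\rfloor<m,\qquad \mu(y)=G_U(y,y),\qquad \sigma=\mu(U)=\operatorname{tr}G_U .
$$

**Step 1: Random landmarks serve most starting points.** Draw $Y_0,\dots,Y_{m_1}$ independently from $\mu/\sigma$, independently of the chain. Let $U_1=U\setminus\{Y_1,\dots,Y_{m_1}\}$. Let $T_y$ be the time of the first visit to $y$ before the chain is killed or leaves $U$, with $T_y=\infty$ if there is none. By (F1) and (F2), for each $x$,

$$
\mathbb E\,u_{U_1}(x)\le\sum_{y\in U}\mu(y)\Pr\nolimits_x\Big(T_y<\min_{i\ge1}T_{Y_i}\Big)
=\sigma\Pr\nolimits_x\Big(T_{Y_0}<\min_{i\ge1}T_{Y_i}\Big)\le\frac\sigma{m_1+1}.
$$

The last inequality holds because the $T_{Y_i}$ are exchangeable and at most one of them is strictly smaller than all the others. We can therefore fix an outcome for which the level sets $W_b=\{x:u_{U_1}(x)>b\}$ satisfy

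$$
\int_0^\infty\mu(W_b)\,db=\sum_x\mu(x)\,u_{U_1}(x)\le\frac{\sigma^2}{m_1+1}. \tag{A1}
$$

**Step 2: Choose a level.** Let $h=8\sigma/(m+1)$. We claim that some $b\in[0,h]$ satisfies

$$
\frac{8\mu(W_b)}{m_2+1}\le h-b. \tag{A2}
$$

If not, then

$$
\int_0^h\mu(W_b)\,db>\frac{(m_2+1)h^2}{16}=\frac{4(m_2+1)\sigma^2}{(m+1)^2}\ge\frac{\sigma^2}{m_1+1},
$$

because $m_1+1$ and $m_2+1$ are both at least $(m+1)/2$. This contradicts (A1).

**Step 3: Repair the level set.** By (F1), $\operatorname{tr}G_{W_b}\le\mu(W_b)$. The induction hypothesis and (A2) give $L_2\subseteq W_b$ with $|L_2|\le m_2$ and $\|G_{W_b\setminus L_2}\|\le h-b$. Applying (F3) to $U_1$ gives $\|G_{U_1\setminus L_2}\|\le h$. So $L=\{Y_1,\dots,Y_{m_1}\}\cup L_2$ works. ∎

*Proof of Theorem 4.5.* Fix $\tau$ with $\mathcal N(\tau)<d+1$; such $\tau$ exist by (4). Take $L_0$ from Lemma A.1, and apply Lemma A.2 with $U=\mathcal X\setminus L_0$ and $m=d-|L_0|$. The union $L$ of the two sets has $|L|\le d$ and $\|G_{\mathcal X\setminus L}\|\le8q$.

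There are finitely many sets $L$, so one of them satisfies $\|G_{\mathcal X\setminus L}\|\le8\,\Theta_d$. This is the hitting-time claim, since $u_{\mathcal X\setminus L}(x)=\mathbb E_x\sum_{t<T_L}\gamma^t$.

For $y\in L$, let $\Gamma(x,y)$ be the probability that the killed chain, started at $x$, first enters $L$ at $y$. Splitting the visits at this time gives

$$
G=G_{\mathcal X\setminus L}+\Gamma\,G_{L,\cdot}, \tag{A3}
$$

where $G_{L,\cdot}$ consists of the rows of $G$ indexed by $L$. The last term has rank at most $d$, so $\alpha_d(G)\le8\,\Theta_d$. ∎

### A.3 Spectral Optimality Gap

For part (b) we need one more observation.

**Lemma A.3 (Discarding a Transient).** *Suppose $E\Delta=I-A$ and $\|A-A_0\|\le1/2$, where all matrices are real and $\operatorname{rank}A_0\le d$. Then $\alpha_d(G)\le2\|E\|$.*

*Proof.* We have $G=E+AG$. The matrix $Y=(I-(A-A_0))^{-1}$ exists and has norm at most $2$. Rearranging gives $G=YE+YA_0G$, and the last term has rank at most $d$. ∎

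*Proof of Theorem 4.3.* By (1), $\alpha_d(R_k)\le2\alpha_d(G)$. Lemma 4.2 therefore gives

$$
\|\hat Q-\widetilde Q^\star\|\le\frac{\|r\|}{1-\gamma^k}\big(\eta(z)+2\alpha_d(G)\big).
$$

Passing to $Q^\star$ adds at most $\epsilon_{\rm repeat}(k)$. Theorem 4.5 now gives (5), and part 3 of Lemma 4.2 gives (c).

**Step 1: The tail bound (6).** Fix $j\le d$ and put $\sigma=\sum_{i>j}\theta_i>0$. For $0<x<d+1-j$, take $\tau=\sigma/x$. By (4), $\mathcal N(\tau)\le j+x$, so

$$
\Theta_d\le\frac{\sigma\,(j+x)}{x\,(d+1-j-x)} .
$$

If $j\ge1$, choose $x$ with $j+x=\sqrt{j(d+1)}$. If $j=0$, let $x\to0$. In both cases we obtain $\sigma/(\sqrt{d+1}-\sqrt j)^2$.

**Step 2: Diagonalizable actions.** Put $\tau=2\theta_{d+1}$, $K=K_\tau$ and $m=\lceil\log_2(2\chi)\rceil$. Since $I-K=\tau K\Delta$,

$$
I-K^m=E\Delta,\qquad E=\tau\sum_{i=1}^mK^i,\qquad\|E\|\le m\tau .
$$

Let $\Pi$ be the spectral projector of $\mathbf P$ onto the eigenvalues with $\theta_i>\theta_{d+1}$. It is block diagonal and has rank at most $d$. It is real, because this set of eigenvalues is closed under conjugation.

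By (4), the remaining eigenvalues of $K$ have modulus at most $1/2$. Block $a$ of $K^m(I-\Pi)$ thus has spectral norm at most $2^{-m}\|\Psi_a\|_2\|\Psi_a^{-1}\|_2$. Hence $\|K^m(I-\Pi)\|\le\chi2^{-m}\le1/2$. Lemma A.3 with $A=K^m$ and $A_0=K^m\Pi$ gives $\alpha_d(G)\le4m\,\theta_{d+1}$.

Finally, $\theta_i\le1/(1-\gamma|\lambda_i|)$ for every $i$. Comparing the $(d+1)$-th largest values of the two sides gives $\theta_{d+1}\le1/(1-\gamma\varrho_{d+1}(\mathbf P))$. This proves (b). ∎

*Proof of Corollary 4.4.* Taking $\tau=\varepsilon H_k$ gives $16\,\Theta_d\le\varepsilon H_k$. Apply part 3 of Lemma 4.2 with $C=(I-\beta\mathbf P^k)\Gamma$ and $D^\top=G_{L,\cdot}$ from (A3), padded with zeros if $|L|<d$. Then $\mathcal E_z=(I-\beta\mathbf P^k)G_{\mathcal X\setminus L}$ has norm at most $16\,\Theta_d$. So $\delta(z)\le\varepsilon H_k/(1-\gamma^k)=\varepsilon/(1-\gamma)$ for all $z$, and part 1 of Lemma 4.2 applies. ∎

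### A.4 Sharpness

A *path MDP* consists of a sink $o$ and $2d$ disjoint nonempty directed paths leading to $o$. The first state of a path is its *head*. Under go, the sink is absorbing, and a path state $i$ stays put with probability $\xi_i$ and otherwise advances. Under reset, every state moves to a uniformly random head.

The matrix of go is triangular, with eigenvalues $1$ and the $\xi_i$. The matrix of reset has rank one. Put $\vartheta_i=1/(1-\gamma\xi_i)$.

**Lemma A.4 (Long Paths Are Hard).** *If $\sum_i\vartheta_i\ge h$ along each of the $2d$ paths, the path MDP is $(d,h)$-hard.*

*Proof.* **Step 1: Time spent on a path.** Start at a head and hold go. Let $p_t$ be the probability of still being on the path at time $t$. Put $g=\sum_{t<k}\gamma^tp_t$ and $g_\infty=\sum_{t\ge0}\gamma^tp_t$.

The holding times $\zeta_i$ of the states on the path are independent, with

$$
\mathbb E\gamma^{\zeta_i}=\frac{\gamma(1-\xi_i)}{1-\gamma\xi_i}=1-(1-\gamma)\vartheta_i .
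$$

Using $\prod_i(1-x_i)\le1/(1+\sum_ix_i)$ for $x_i\in[0,1]$, we get

$$
g_\infty=\frac{1-\prod_i\big(1-(1-\gamma)\vartheta_i\big)}{1-\gamma}\ \ge\ \frac h{1+(1-\gamma)h}.
$$

The product formula also shows that the discounted time from any later state of the path is at most $g_\infty$. Hence $g_\infty\le g+\beta p_kg_\infty$. Since $p_t$ is nonincreasing, $p_k\le g/H_k$. Dividing by $g\,g_\infty$ gives

$$
\frac1g\le\frac1{g_\infty}+\frac\beta{H_k}\le\frac1h+(1-\gamma)+\frac\beta{H_k}=\frac1h+\frac1{H_k}.
$$

So on every path $g\ge g_0:=\frac12\min\{h,H_k\}$.

**Step 2: A reward encoded as zero.** For $v\in[-1,1]^{2d}$, let $r_v$ equal $v_j$ at pairs $(s,\text{go})$ with $s$ on path $j$, and zero elsewhere. The condition $B^\top R_kr_v=0$ imposes at most $d$ linear equations on $v$.

We use a standard argument from the theory of widths (Pinkus, 1985). Take a vertex $v$ of the nonempty polytope that these equations cut from the cube. At least $d$ of its coordinates are $\pm1$. Otherwise the equations would have a nonzero solution supported on the remaining coordinates, and $v$ could move in both directions along it.

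After replacing $v$ by $-v$ if necessary, a fraction $\phi\ge1/4$ of its coordinates equal $+1$. Call the corresponding heads *good*, and put $r=r_v$. Then $\|r\|=1$, $z=0$ and $\hat Q=0$.

**Step 3: This reward has large value.** Let $\bar V$ be the average of $\widetilde V^\star$ over the heads. Choosing reset shows that $\widetilde V^\star\ge\beta\bar V$ at every state. Choosing go at a good head then shows that $\widetilde V^\star\ge g_0+\beta^2\bar V$ there. Averaging over the heads,

$$
\bar V\ge\phi\,(g_0+\beta^2\bar V)+(1-\phi)\beta\bar V,
\qquad\text{so}\qquad
\bar V\ge\frac{\phi\,g_0}{(1-\beta)(1+\phi\beta)}>\frac{g_0}{5(1-\beta)} .
$$

Every $k$-repeat policy can be executed in the original MDP, so $Q^\star\ge\widetilde Q^\star$. Since $\max\widetilde Q^\star\ge\bar V$ and $\hat Q=0$, inequality (7) follows.

**Step 4: Policy loss.** The rewards $r$ and $-r$ both select the policy $\pi_0$, whose values for them sum to zero. The optimal value for $-r$ is nonnegative, because the agent can always reset. The two losses, averaged over the heads, therefore sum to at least $\bar V$. ∎

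*Proof of Theorem 4.6(a).* Put $w_i=\min\{1,\vartheta_i/h\}$. Each zero eigenvalue of reset has relaxation time $1\le\vartheta_i$. By (4),

$$
8d\le\mathcal N(h)\le2+2\sum_{i=1}^nw_i,
$$

so $\sum_iw_i\ge4d-1$.

Form groups of indices greedily, closing a group as soon as its weight reaches $1$. Each closed group has weight less than $2$. After at most $2d-1$ groups, the remaining weight is at least $1$, so we can form $2d$ groups. Add any leftover indices to the last group and arrange each group as a path. Each path has $\sum\vartheta_i\ge h\sum w_i\ge h$, and Lemma A.4 applies.

For the last claim, take $h=10\varepsilon H_k\le H_k$. The eigenvalues are real, so a termwise comparison in (3) gives $\mathcal N(h)\ge\mathcal N(\varepsilon H_k)/10\ge8d$. The right-hand side of (7) equals $\varepsilon/(1-\gamma)$. ∎

*Proof of Theorem 4.6(b).* Use $2d$ identical paths. Label the states of each path $i=2\ell-1,\dots,\ell$, starting from the head, and set $\xi_i=1-(1-\lambda)i/\ell\in(0,\lambda]$.

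**Step 1: Relaxation times.** The largest eigenvalues of $\mathbf P$ are $1$, with multiplicity $2$, and $\lambda$, with multiplicity $2d$. As $d\ge2$, we get $\theta_{d+1}=1/(1-\gamma\lambda)$. Since $1-\gamma\xi_i\le2(1-\gamma\lambda)$, each path has $\sum\vartheta_i\ge\ell\,\theta_{d+1}/2$. Lemma A.4 gives the hardness claim.

**Step 2: Eigenvectors of go.** For $\ell\le j<2\ell$, consider the function equal to $\binom ij$ on one path and zero elsewhere. The identities $i\big[\binom ij-\binom{i-1}j\big]=j\binom ij$ and $\binom{\ell-1}j=0$ show that it is an eigenvector with eigenvalue $\xi_j$. Together with the constant function, these give

$$
\Psi_{\rm go}=\begin{pmatrix}\Omega&\mathbf 1\\0&1\end{pmatrix},\qquad
\Psi_{\rm go}^{-1}=\begin{pmatrix}\Omega^{-1}&-\Omega^{-1}\mathbf 1\\0&1\end{pmatrix}.
$$

Here $\Omega$ is block diagonal, with entries $\binom ij$ in each block. The blocks of $\Omega^{-1}$ have entries $(-1)^{i-j}\binom ij$. So all entries of $\Psi_{\rm go}$ and its inverse have modulus at most $4^\ell$.

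**Step 3: Eigenvectors of reset.** Let $\nu$ be the uniform distribution on heads. An eigenbasis of reset consists of $\mathbf 1$ and the vectors $e_s-\nu(s)\mathbf 1$ for $s\ne o$. The coordinates of a function $f$ in this basis are $\nu^\top f$ and $f(s)-f(o)$. So all entries of $\Psi_{\rm reset}$ and its inverse have modulus at most $1$.

It follows that $\chi\le|\mathcal S|^{5/2}16^\ell$. Since $|\mathcal S|=2d\ell+1\le8^\ell$, we get $\lceil\log_2(2\chi)\rceil\le13\ell$. ∎

### A.5 Continuous State Spaces

*Proof of Proposition 5.1.* Read matrices as bounded signed kernels acting on bounded measurable functions. Because $\mathcal A$ is finite, the Bellman operators are contractions on this space and greedy policies can be chosen measurable. Steps 1 and 3 of Section A.1, for a given pair $C,D$, and the decomposition in Lemma A.3 then hold with the same proofs.

**Step 1: A Hilbert–Schmidt bound.** Let $\mu$ be the measure on $\mathcal X$ that equals $\mu_a$ on $\mathcal S\times\{a\}$. The kernel $J=(\gamma\mathbf P)^m$ has a jointly measurable density $w(x,y)\in[0,1]$ with respect to $\mu$. For every $x$,

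$$
\int w(x,y)^2\,\mu(dy)\le\int w(x,y)\,\mu(dy)\le1 .
$$

Hence $\|Jf\|\le\|f\|_{L^2(\mu)}$, and the squared Hilbert–Schmidt norm of $J$ on $L^2(\mu)$ is at most $\omega$. Truncating its singular value decomposition gives $J=J_0+J_1$, where $\operatorname{rank}J_0\le\lfloor4\omega\rfloor$ and $J_1$ has $L^2(\mu)$ operator norm at most $1/2$.

**Step 2: Approximation in the supremum norm.** Put $A=J^{n+1}$ and $A_0=J(J^n-J_1^n)$. The identity

$$
J^n-J_1^n=\sum_{i<n}J^iJ_0J_1^{\,n-1-i}
$$

shows that $A_0$ has rank at most $4n\omega\le d$. It is a sum of at most $d$ terms $f_i\otimes g_i\mu$, with $f_i$ bounded and $g_i\in L^2(\mu)\subseteq L^1(\mu)$. For bounded $f$,

$$
\|(A-A_0)f\|\le\|J_1^nf\|_{L^2(\mu)}\le2^{-n}\sqrt\omega\,\|f\|\le\tfrac12\|f\| .
$$

**Step 3: The representation.** We have $I-A=E\Delta$ for $E=\sum_{t<m(n+1)}(\gamma\mathbf P)^t$, and $\|E\|\le m(n+1)$. Lemma A.3 and (1) give a kernel $CD^\top$ of rank at most $d$ with $\|R_k-CD^\top\|\le4m(n+1)$. Step 3 of Section A.1 turns it into an FB representation with $\|\mathcal E_z\|\le4m(n+1)$ for all $z$. Step 1 of that section and the triangle inequality give the stated bound. ∎
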